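# A Local Lemma for Profiles of Social Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao (2021) compares preference profiles through the rankings that individuals give to Pareto efficient allocations. We determine how bad these rankings can be when individuals care about what their neighbors consume. Indivisible goods are allocated with free disposal, and each individual has an arbitrary preference over her own bundle and those of her neighbors in a network of maximum degree $\Delta$. We show that there is a Pareto efficient allocation that each individual weakly prefers to at least a fraction $(1-o(1))/(e\Delta^2)$ of all allocations. Here $\Delta\to\infty$, uniformly in the numbers of individuals and goods, and the constant $1/e$ is optimal. If preferences are monotone in all these bundles, the optimal fraction is $1/\Delta$ up to logarithmic factors. For large $\Delta$, both guarantees extend to divisible goods and continuous preferences when there are at least $\Delta^4$ individuals. The main tool is a local lemma for random allocations. Under an aggregate condition it comes arbitrarily close to Shearer's bound, although the bundles are not independent.

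## 1 Introduction

People have opinions about what other people own. They may be generous or envious, or may want their neighbors to live in a particular way. Such opinions create conflicts beyond those that scarcity creates, and one would like to know how much of this a society can accommodate.

Gao (2021) provides an ordinal framework for this question. He compares preference profiles by the ranking vectors on their Pareto frontiers. In a model with one widget per person and lexicographic social preferences, he shows that indifference to other people's consumption is maximal. He leaves open how different forms of social preferences, such as paternalistic and welfaristic ones, fare without the lexicographic structure, and what happens in continuous allocation spaces. We answer the worst-case versions of these questions.

Specifically, let $Q_i(x)$ be the fraction of all allocations to which individual $i$ weakly prefers $x$, and for a profile $P$ let

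$$g(P):=\max_{x\text{ Pareto efficient}}\ \min_i Q_i(x).$$

This index is monotone in Gao's order. With $N$ individuals, any number of indivisible goods and free disposal, its infimum over each class of profiles is as follows.

| What an individual cares about | Infimum of $g$ |
|---|---|
| Her own bundle | at least an absolute positive constant |
| Her own bundle and those of at most $\Delta$ neighbors, monotonically | between $c/(\Delta\log\Delta)$ and $C\log^2\Delta/\Delta$ |
| Her own bundle and those of at most $\Delta$ neighbors, arbitrarily | $(1+o(1))/(e\Delta^2)$ |
| The whole allocation | $1/N$ |

The middle rows refer to large $\Delta$, and the last row is elementary. Thus the damage that social preferences can do depends on the size of neighborhoods and not on the size of the society. Its exponent depends on whether people can resent their neighbors' gains.

The third row comes from a more general result, Theorem 1, which allows any pattern of concerns and a different target for each individual. We now explain how these results relate to earlier work.

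First, $Q_i$ is the benchmark behind the *quantile shares* of Babichenko, Feldman, Holzman and Narayan (2024), who study monotone private preferences and complete allocations. They show that the quantile $1/(2e)$ is always feasible if the rainbow Erdős matching conjecture holds, and obtain unconditional constants for special classes of valuations. Jain, Mizgerd and Ravichandran (2026) improve the conditional constant to the optimal $1/e$, and prove an unconditional result for a weaker, "thinned" benchmark. Our results allow externalities and use neither a conjecture nor thinning. In the private case they give an unconditional, though small, constant quantile (Remark 2).

Second, work on fair division with externalities has mostly concerned envy-based or cardinal guarantees for additive valuations. See Aziz, Suksompong, Sun and Walsh (2023) and Connor, Dupré la Tour, Narayan and Schierreich (2026). Our main theorem restricts only *whose* bundles an individual cares about.

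Third, Theorem 1 resembles the local lemma of Erdős and Lovász (1975) in the optimal form due to Shearer (1985). It does not follow from that lemma, because any two bundles are dependent: they compete for every good. Section 2 shows that the conclusion of the local lemma can fail here. Our examples for arbitrary preferences adapt Shearer's extremal construction, whose realization on trees of independent variables is known (He, Li, Liu, Wang and Xia, 2017).

Lastly, our proof assigns the goods one at a time while controlling a potential, in the tradition of Erdős and Selfridge (1973). Harvey, Srivastava and Vondrák (2018) used the independence polynomial to round independent variables, and we rely on its analytic theory as developed by Scott and Sokal (2005). The new ingredient is a modification of this potential that also pays for competition between distant individuals.

Section 2 gives two examples. Section 3 states the general theorem and outlines its proof. Section 4 treats networks and monotone preferences, Section 5 treats divisible goods, and Section 6 concludes. All proofs are in the Appendix.

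## 2 Two Simple Examples

Suppose that some distinct pens are to be allocated among $N$ individuals, and that a pen may be left unassigned.

In the first example there are $N-1$ pens, and each individual cares only about whether she has one. Somebody always goes without, so

$$g(P)=\Big(1-\frac1{N+1}\Big)^{N-1}\longrightarrow\frac1e .$$

This is essentially the example of Babichenko et al. (2024). No two individuals care about the same bundle, so if bundles were independent everybody could be satisfied. The conflict comes entirely from *scarcity*.

In the second example there are many pens, and everybody cares only about the bundle of individual 1. Divide her possible bundles into $N$ classes that are almost equally likely in a uniformly random allocation. Let individual $i$ object to the $i$-th class and be otherwise indifferent. Somebody always objects, so $g(P)$ is close to $1/N$. This conflict comes entirely from *overlapping concerns*.

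No profile does worse than $1/N$. The allocations with $Q_i(x)\le q$ make up at most a fraction $q$ of all allocations, so the union bound gives

$$g(P)>q\quad\text{whenever }Nq<1. \tag{1}$$

In general both kinds of conflict are present. We show that on networks of large degree, scarcity changes the worst case only by a factor $1+o(1)$.

**Remark 1 (About Free Disposal).** Free disposal is needed when preferences are not monotone. If there is one pen that nobody wants and somebody must take, then $g(P)=1/N$ even for private preferences.

## 3 General Preferences with Limited Concerns

### 3.1 Setup and Definition

There are $N$ individuals and $M$ indivisible goods. An allocation assigns each good to an individual or to $0$, which means that it is left unassigned. Thus $X=\{0,1,\dots,N\}^M$. We write $x_k$ for the bundle of individual $k$ in $x\in X$.

A profile $P=(P_i)$ consists of complete and transitive preferences on $X$, and $PE(P)$ is its set of Pareto efficient allocations. Gao's ranking is $R(P_i,x)=1+\#\{x':x'\succ_{P_i}x\}$. We rescale it so that larger values are better:

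$$Q_i(x):=1-\frac{R(P_i,x)-1}{\#X}=\frac{\#\{x':x\succsim_{P_i}x'\}}{\#X}.$$

**Definition 1 (Attained Vectors).** A profile $P$ *attains* a vector $q$ if some $x\in PE(P)$ has $Q_i(x)>q_i$ for every $i$.

It is enough to find such an $x$ in $X$, since Pareto improvements preserve the inequalities.

In Gao's order, $P\trianglerighteq P'$ means that there is a map from $PE(P')$ onto $PE(P)$ that weakly improves every ranking vector. In that case $P$ attains every vector that $P'$ attains, and $g(P)\ge g(P')$. Our results concern these two monotone features of the order. We do not characterize its minimal elements.

**Definition 2 (Concern Structures).** A *concern structure* is a list of nonempty sets of individuals $(S_1,\dots,S_N)$. A profile *respects* it if $x\sim_{P_i}x'$ whenever $x_k=x'_k$ for all $k\in S_i$.

Two graphs are associated with a concern structure. The *overlap graph* joins distinct $i$ and $j$ when $S_i\cap S_j\ne\emptyset$. The bipartite *incidence graph* has a "judge" vertex and an "owner" vertex for each individual, and joins judge $i$ to owner $k$ when $k\in S_i$. The set $J_k:=\{i:k\in S_i\}$ of the judges of $k$ is a clique of the overlap graph.

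For $y\in[0,\infty)^N$, define

$$Z(y):=\sum_{I}(-1)^{\#I}\prod_{i\in I}y_i,$$

where $I$ ranges over the independent sets of the overlap graph. *Shearer's region* $\Omega$ is the connected component of $\{y\ge0:Z(y)>0\}$ that contains $0$. Logarithms are natural throughout.

### 3.2 The Worst-Case Frontier

**Theorem 1 (A Local Lemma for Allocations).** *Fix a concern structure with $\#S_i\le s$ for all $i$. Let $q\in(0,1)^N$ and $0<\epsilon\le1/2$, and put $L:=\log\big(2s/(\epsilon\min_iq_i)\big)$.*

*(a) Sufficiency: Suppose that $e^{3\epsilon}q\in\Omega$ and*

$$1+\log\frac1{Z(e^{3\epsilon}q)}\ \le\ 10^{-5}\,\frac{\epsilon^2N}{sL^3}. \tag{2}$$

*Then, for every $M$, every profile that respects the concern structure attains $q$.*

*(b) Necessity on forests: Suppose that the incidence graph is a forest and $q\notin\Omega$. Then, for some $M$, some profile that respects the concern structure does not attain $(1+\epsilon)q$.*

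The two hypotheses in (a) correspond to the two examples. Membership in $\Omega$ controls overlapping concerns, and is the condition that Shearer's lemma would require if bundles were independent. Condition (2) controls scarcity. To first order $\log(1/Z(y))$ is $\sum_iy_i$, so (2) roughly asks that the average target be below $1/s$ by a logarithmic factor. Some such condition is needed, since $\Omega=[0,1)^N$ in the first example.

On forests, and in the range where (2) holds, the theorem identifies the vectors attained by all profiles with Shearer's region, up to a factor $e^{O(\epsilon)}$.

### 3.3 Intermediate Transitions

We outline the proof of (a) through three lemmas. The set $B_i:=\{x:Q_i(x)\le q_i\}$ has uniform probability at most $q_i$ and is determined by the bundles in $S_i$. We must find an allocation outside all the $B_i$.

Suppose that some goods have been assigned. Assign the others independently and uniformly, so that each goes to a given individual with probability $\pi:=1/(N+1)$. Let $\delta_i$ be the resulting probability of $B_i$. Let $\delta_i^k$ be its value once the next good has been given to $k\in\{0,\dots,N\}$. Then

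$$\delta_i^k=\delta_i^0\quad(k\notin S_i),\qquad \delta_i=\delta_i^0+\pi\sum_{k\in S_i}(\delta_i^k-\delta_i^0). \tag{3}$$

Given $\theta>0$ and $0<\eta\le1/2$, put $\alpha:=1-\eta$ and

$$y_i:=(\delta_i+\theta)^\alpha,\qquad y_i^k:=(\delta_i^k+\theta)^\alpha,\qquad T_i:=\frac{y_i}{y_i^0},\qquad t_{ik}:=\frac{y_i^k}{y_i^0}.$$

We view each transition in two parts. The good is first withheld, which moves $y$ to $y^0$. It may then be given to someone, which moves $y^0$ to $y^k$. The first two lemmas bound the cost of withholding it.

**Lemma 1 (Gain from Concavity).** *Suppose that $s\pi\le\eta/4$, and let*

$$D_i:=\pi\sum_{k\in S_i}\Big[(1-t_{ik})-\frac\eta8(1-t_{ik})_+^2\Big].$$

*Then:*

*(a) $1/T_i\le1+2\pi\,\#S_i$.*

*(b) $-\log T_i\le D_i$, provided that $s\pi\,t_{ik}^{1/\alpha}\le\eta/4$ for all $k\in S_i$.*

*(c) $1-T_i\le D_i$.*

For weights $\mu_i\ge0$ and $k=1,\dots,N$, define

$$H_k:=\sum_{i\in J_k}\mu_i,\qquad \ell_k:=\sum_{i\in J_k}\mu_i(1-t_{ik}),\qquad \ell:=\max_k\ell_k,\qquad D:=\sum_i\mu_iD_i. \tag{4}$$

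The weights will be logarithmic derivatives of a potential. Then $\ell_k$ is the first-order benefit of giving the good to $k$, and $H_k$ measures how much is at stake in $k$'s bundle.

**Lemma 2 (Cost of Withholding a Good).**

*(a) $D\le\pi\sum_k\min\{\ell,H_k\}$.*

*(b) If $0<\ell\le1/4$ and $H_k\le\eta/16$ for at least $N/2$ individuals $k$, then $D\le\ell-\ell^2$.*

Part (b) provides a second-order surplus, as long as little is at stake in most bundles. The natural potential is $F:=-\log Z$ on $\Omega$, with $F:=\infty$ elsewhere. It does not by itself keep most $H_k$ small, since near the boundary of $\Omega$ all its derivatives may be large at once. We therefore give each bundle a safety margin that can be reduced at a price.

With the notation of Theorem 1, set

$$\theta:=\epsilon\min_iq_i,\qquad \eta:=\frac\epsilon L,\qquad \sigma:=\frac\epsilon s,\qquad \beta:=10^{-5}\frac{\epsilon}{L^3}. \tag{5}$$

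For $z\in[1,\infty)^N$, let $y[z]_i:=y_i\exp\big(\sum_{k\in S_i}\sigma/z_k\big)$, and define

$$\Psi(y):=\min_{z\ge1}\Big\{F(y[z])+\sigma\beta\sum_ke^{z_k}\Big\}. \tag{6}$$

The first-order conditions for $z$ bound $H_k$ in terms of $z_k$, and a bound on $\Psi$ keeps most $z_k$ bounded. This yields the key step.

**Lemma 3 (A Transition That Does Not Raise the Potential).** *Suppose that $\sigma\beta N\ge1$ and $\Psi(y)\le4\sigma\beta N$. Then $\Psi(y^k)\le\Psi(y)$ for some $k\in\{0,\dots,N\}$.*

There is no error term in Lemma 3. This is why the number of goods plays no role in Theorem 1.

## 4 Preferences on Networks

A *profile on a network* is one that respects the concern structure in which $S_i$ consists of $i$ and her neighbors in an undirected graph.

### 4.1 Arbitrary Social Preferences

Let $\gamma(\Delta)$ be the infimum of $g(P)$ over all $N$ and $M$, all networks of maximum degree at most $\Delta$, and all profiles on them.

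**Theorem 2 (The Optimal Guarantee on Networks).** *As $\Delta\to\infty$,*

$$\gamma(\Delta)=\frac{1+o(1)}{e\Delta^2}.$$

*Moreover, $\gamma(\Delta)\le p_\Delta:=(\Delta-1)^{\Delta-2}/\Delta^\Delta$ for every $\Delta\ge2$.*

Since $\gamma$ is nonincreasing, it is positive for every $\Delta$. The case $\Delta=0$ gives an absolute guarantee for all individualistic profiles, whether or not they are monotone.

The second example of Section 2, placed on a star, gives only the upper bound $1/(\Delta+1)$. Worse profiles use conditional objections, in which an individual objects to what one neighbor holds depending on what her other neighbors hold. Such objections pass restrictions along the network until someone has no acceptable bundle left.

### 4.2 Benevolent Social Preferences

**Definition 3 (Benevolence).** A profile is *benevolent* if, for every $i$, we have $x'\succsim_{P_i}x$ whenever $x_k\subseteq x'_k$ for all individuals $k$.

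Suppose that $v_k$ is a monotone private valuation of individual $k$. A welfaristic individual has a utility that is nondecreasing in $(v_k(x_k))_{k\in S_i}$. A paternalistic individual has one that is nondecreasing in $(v_i(x_k))_{k\in S_i}$. Both are benevolent. The definition also allows arbitrary complementarities between different people's goods.

**Theorem 3 (The Guarantee under Benevolence).**

*(a) For all $N$ and $M$, every benevolent profile that respects a concern structure with $\#S_i\le s$ for all $i$ satisfies*

$$g(P)>\frac{10^{-7}}{s\log(8s)}.$$

*(b) There is an absolute constant $C$ such that, for all large $\Delta$, some benevolent profile on a network of maximum degree at most $\Delta$ has $g(P)\le C\log^2\Delta/\Delta$. The profile can be taken to be both welfaristic and paternalistic.*

Part (a) puts no bound on the number of individuals who care about a given bundle. Part (b) shows that welfarism and paternalism have the same worst case up to logarithmic factors. For large $\Delta$, a profile that nearly achieves $\gamma(\Delta)$ therefore cannot lie above any benevolent profile on the same network in Gao's order.

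**Remark 2 (About Complete Allocations).** The proof of (a) uses only (3) and $\pi\le1/N$. It therefore also applies when quantiles are measured against a uniformly random complete allocation, for which $\pi=1/N$. Unassigned goods can be handed out at the end, by benevolence. Taking $S_i=\{i\}$ gives a constant feasible quantile share in the model of Babichenko et al. (2024). We have not tried to optimize this constant.

## 5 Continuous Allocation Space

Now let there be one unit of each of $M$ divisible goods, so that

$$X=\Big\{x\in\mathbb R_+^{N\times M}:\ \sum_kx_{kj}\le1\text{ for all }j\Big\}.$$

Gao's continuous example has this form with $N=M=2$. Preferences are represented by continuous utilities $u_i$, and no convexity is assumed. To keep rankings ordinal, we let $Q_i(x)$ be the fraction of the volume of $X$ on which $u_i\le u_i(x)$. Benevolence means that each $u_i$ is nondecreasing. The other definitions are unchanged.

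**Theorem 4 (Divisible Goods).**

*(a) For each $\epsilon\in(0,1)$ there is $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$, $N\ge\Delta^4$ and every $M$. Every continuous profile on a network of maximum degree at most $\Delta$ has $g(P)\ge(1-\epsilon)/(e\Delta^2)$. If it is benevolent, then $g(P)\ge c/(\Delta\log\Delta)$ for an absolute constant $c>0$.*

*(b) The first bound is asymptotically optimal. For $\Delta\ge2$, $p>p_\Delta$ and all sufficiently large $N$, there are $M$ and a continuous profile on a network of maximum degree at most $\Delta$ with $g(P)\le p$.*

A uniformly random point of $X$ can be generated by cutting each good into random pieces and assigning the pieces independently. In a large society, some cut nearly preserves the probability of every individual's unacceptable set. We can then treat the pieces as indivisible goods.

**Lemma 4 (From Indivisible to Divisible Goods).** *Fix a concern structure with $\#S_i\le s$, and numbers $q\in(0,1)$ and $\epsilon\in(0,1]$ with $\epsilon^2q\lfloor N/s\rfloor>6\log N$. Suppose that $g>(1+\epsilon)q$ for every profile that respects the structure, with any number of indivisible goods. Then $g\ge q$ for every continuous profile on divisible goods that respects it. The same implication holds within the class of benevolent profiles.*

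## 6 Conclusion

Under free disposal, social preferences that are confined to neighborhoods of bounded size leave a ranking guarantee that does not deteriorate as the economy grows. The guarantee is asymptotically $1/(e\Delta^2)$ in general, and is $1/\Delta$ up to logarithmic factors under benevolence.

Three questions remain. First, the logarithmic gap in Theorem 3 leaves room for a difference between welfarism and paternalism. Second, we do not know whether Theorem 4(a) needs a lower bound on $N$. Lastly, it would be interesting to describe the worst-case frontier where (2) fails, so that scarcity and overlapping concerns may bind together.

## References

Alon, N. (1990): "Transversal Numbers of Uniform Hypergraphs," *Graphs and Combinatorics*, 6, 1–4.

Aziz, H., W. Suksompong, Z. Sun, and T. Walsh (2023): "Fairness Concepts for Indivisible Items with Externalities," *Proceedings of AAAI*.

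Babichenko, Y., M. Feldman, R. Holzman, and V. V. Narayan (2024): "Fair Division via Quantile Shares," *Proceedings of STOC*. arXiv:2312.01874.

Barthe, F., D. Cordero-Erausquin, M. Ledoux, and B. Maurey (2011): "Correlation and Brascamp–Lieb Inequalities for Markov Semigroups," *International Mathematics Research Notices*, 2011, 2177–2216.

Barthe, F., D. Cordero-Erausquin, and B. Maurey (2006): "Entropy of Spherical Marginals and Related Inequalities," *Journal de Mathématiques Pures et Appliquées*, 86, 89–99.

Connor, F., M. Dupré la Tour, V. V. Narayan, and Š. Schierreich (2026): "Tight Asymptotic Bounds for Fair Division With Externalities," arXiv:2601.13287.

Erdős, P., and L. Lovász (1975): "Problems and Results on 3-Chromatic Hypergraphs and Some Related Questions," in *Infinite and Finite Sets*, North-Holland, 609–627.

Erdős, P., and J. L. Selfridge (1973): "On a Combinatorial Game," *Journal of Combinatorial Theory, Series A*, 14, 298–301.

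Gao, W. Y. (2021): "A Partial Order on Preference Profiles," arXiv:2108.08465.

Harvey, N. J. A., P. Srivastava, and J. Vondrák (2018): "Computing the Independence Polynomial: From the Tree Threshold Down to the Roots," *Proceedings of SODA*.

He, K., L. Li, X. Liu, Y. Wang, and M. Xia (2017): "Variable-Version Lovász Local Lemma: Beyond Shearer's Bound," *Proceedings of FOCS*.

Jain, V., C. Mizgerd, and S. Ravichandran (2026): "Thinned Quantile Shares are Universally Feasible," arXiv:2605.04300.

Scott, A. D., and A. D. Sokal (2005): "The Repulsive Lattice Gas, the Independent-Set Polynomial, and the Lovász Local Lemma," *Journal of Statistical Physics*, 118, 1151–1261.

Sethuraman, J. (1994): "A Constructive Definition of Dirichlet Priors," *Statistica Sinica*, 4, 639–650.

Shearer, J. B. (1985): "On a Problem of Spencer," *Combinatorica*, 5, 241–245.

## Appendix A: Main Proofs

### A.1 Facts about Shearer's Region

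We use the following result of Scott and Sokal (2005, Proposition 2.8 and Theorem 2.10). The Taylor series of $-\log Z$ at $0$ has nonnegative coefficients. At a point $y\ge0$ it converges if and only if $y\in\Omega$, and its sum is then $-\log Z(y)$.

Thus $F$ is the sum of this series on all of $[0,\infty)^N$. We record four facts.

**(F1)** $F$ is nonnegative, nondecreasing, lower semicontinuous, and convex in $(\log y_i)_i$. The region $\Omega$ is relatively open and downward closed. It lies in $[0,1)^N$, because $F(y)\ge\sum_ny_i^n/n$.

**(F2)** On $\Omega$, the derivative $\rho_i:=\partial_iF$ is nondecreasing. The product $\rho_iZ=-\partial_iZ$ is positive and nonincreasing, because it equals $Z$ with the coordinates of $i$ and of its neighbors in the overlap graph set to zero.

**(F3)** If $a\in\Omega$ and $a'\ge0$ differs from $a$ only on $J_k$, then

$$\frac{Z(a')}{Z(a)}=1+\sum_{i\in J_k}\rho_i(a)(a_i-a'_i),$$

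and $a'\in\Omega$ if this ratio is positive. Indeed, $J_k$ is a clique, so $Z$ is affine on the segment from $a$ to $a'$.

**(F4)** If the overlap graph has maximum degree at most $d$, where $d\ge1$, and all $y_i\le1/(e(d+1))$, then $y\in\Omega$ and $F(y)\le N/d$.

The last fact is the usual local lemma induction. Let $Z_U$ be $Z$ with the coordinates outside $U$ set to zero, and let $\Gamma_i$ be the closed neighborhood of $i$ in the overlap graph. For $i\in U$ we have $Z_U=Z_{U\setminus i}-y_iZ_{U\setminus\Gamma_i}$. Induction on $\#U$ gives

$$Z_U/Z_{U\setminus i}\ge1-y_i(1+1/d)^d\ge d/(d+1).$$

Hence $Z\ge(1+1/d)^{-N}$ on the whole segment from $0$ to $y$.

### A.2 Proof of Lemma 1

Drop the index $i$. Put $r_k:=t_k^{1/\alpha}$ and $w:=\pi\sum_{k\in S}(r_k-1)$. By (3), $T=(1+w)^\alpha$, and $w\ge-\pi\#S\ge-1/8$.

(a) We have $T\ge1-\pi\#S\ge(1+2\pi\#S)^{-1}$.

(b) Let $\varphi(r):=\alpha(r-1)-(r^\alpha-1)$. Then

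$$\varphi(r)=\alpha\eta\int_1^r(r-\xi)\xi^{\alpha-2}\,d\xi\ \ge\ \frac{\alpha\eta(r-1)^2}{2\max\{1,r\}},$$

where we used $\xi^{\alpha-2}\ge1$ for $\xi\le1$ and $\xi^{\alpha-2}\ge\xi^{-3}$ for $\xi\ge1$. By hypothesis $s\pi\max\{1,r_k\}\le\eta/4$, so $\alpha s\pi(r_k-1)^2\le\varphi(r_k)/2$.

Also $-\log(1+w)\le-w+w^2$, and $w^2\le s\pi^2\sum_k(r_k-1)^2$ by the Cauchy–Schwarz inequality. Therefore

$$-\log T\le\pi\sum_{k\in S}\big[-\alpha(r_k-1)+\alpha s\pi(r_k-1)^2\big]\le\pi\sum_{k\in S}\Big[(1-t_k)-\frac{\varphi(r_k)}2\Big].$$

If $r_k\le1$, then $\varphi(r_k)/2\ge\eta(1-r_k)^2/8\ge\eta(1-t_k)^2/8$. If $r_k>1$, then $\varphi(r_k)\ge0$. This proves (b).

(c) The claim can be written as

$$T-\pi\sum_{k\in S}t_k\ \ge\ 1-\pi\#S+\frac{\eta\pi}8\sum_{k\in S}(1-t_k)_+^2 .$$

If all $r_k\le1$, it follows from (b) and $1-T\le-\log T$.

In general, replace each $r_k$ by $\min\{r_k,\xi\}$ and let $\xi$ increase from $1$. The right side does not change. The left side is continuous, and except at finitely many points its derivative is

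$$\alpha\pi\,\#\{k:r_k>\xi\}\,\big[(1+w)^{\alpha-1}-\xi^{\alpha-1}\big].$$

This is nonnegative, since the truncated ratios satisfy $1+w\le\xi$. Hence the inequality holds for every $\xi\ge1$. ∎

### A.3 Proof of Lemma 2

Interchanging sums gives

$$D=\pi\sum_k\Big[\ell_k-\frac\eta8\sum_{i\in J_k}\mu_i(1-t_{ik})_+^2\Big]. \tag{7}$$

Each bracket is at most $\ell_k\le\min\{\ell,H_k\}$, which proves (a).

By Cauchy–Schwarz, $(\ell_k)_+^2\le H_k\sum_{i\in J_k}\mu_i(1-t_{ik})_+^2$. If $H_k\le\eta/16$, the $k$-th bracket is therefore at most $\ell_k-2(\ell_k)_+^2$. This is at most $\ell-2\ell^2$, because $\xi-2\xi_+^2$ is increasing for $\xi\le1/4$. All other brackets are at most $\ell$. Hence $D\le N\pi(\ell-\ell^2)\le\ell-\ell^2$. ∎

### A.4 Proof of Lemma 3

Note that $L>\log4$, $\eta<1/2$ and $\beta\le\beta L^2=10^{-5}\eta$. The hypothesis $\sigma\beta N\ge1$ gives $s\pi\le\epsilon\beta\le\eta/4$, so Lemma 1 applies.

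Whenever $\Psi$ is finite, the minimum in (6) is attained, by lower semicontinuity and the growth of $e^{z_k}$. If $z$ is a minimizer at a vector $y'$ and $b=y'[z]$, differentiation in $z_k$ gives

$$\sum_{i\in J_k}b_i\rho_i(b)\le\beta z_k^2e^{z_k},\qquad\text{with equality if }z_k>1. \tag{8}$$

We distinguish two cases according to the size of the society.

**Case A: $N\le e^{10L}$.** Let $z$ be a minimizer at $y$, and put $b:=y[z]$ and $a:=y^0[z]$, so that $b_i=T_ia_i$. We keep $z$ fixed in this case.

*Step 1: The point $a$ lies in $\Omega$.* We have $\sum_ke^{z_k}\le4N$, so $z_k\le\log(4N)\le11L$. By (8),

$$\kappa:=\pi\sum_i\#S_i\,b_i\rho_i(b)\le484\beta L^2\le\eta/96 .$$

Lemma 1(a) gives $\sum_i\rho_i(b)(a_i-b_i)_+\le2\kappa\le1/2$.

Move along the segment from $b$ to the coordinatewise maximum $a\vee b$. By (F2), $Z\ge Z(b)/2$ for as long as the segment stays in $\Omega$. Since $Z$ would vanish at a first exit point, the segment never leaves $\Omega$. Hence $a\in\Omega$, and (F2) gives $\rho_i(a)\le\rho_i(a\vee b)\le2\rho_i(b)$.

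Use the weights $\mu_i:=a_i\rho_i(a)$ in (4). Since $a_i\le2b_i$,

$$\pi\sum_i\#S_i\,\mu_i\le4\kappa\le\eta/24. \tag{9}$$

*Step 2: The cost of withholding the good.* Define

$$\bar\ell:=\pi\sum_k\ell_k,\qquad A:=\pi\sum_i\sum_{k\in S_i}\mu_i(1-t_{ik})_+,$$

$$A_-:=\sum_i\mu_i(1-T_i)_+,\qquad A_+:=\sum_i\mu_i(T_i-1)_+ .$$

Clearly $\bar\ell\le A<1$. Lemma 1(c) gives $A_-\le A$ and $A_--A_+\le D$. By (9) and Cauchy–Schwarz,

$$A^2\le\frac\eta{24}\,\pi\sum_i\sum_{k\in S_i}\mu_i(1-t_{ik})_+^2,$$

so (7) gives $D\le\bar\ell-3A^2$.

Let $a\wedge b$ be the coordinatewise minimum. Since the $\rho_i$ are nondecreasing, $F(a)-F(a\wedge b)\le A_-$. Since $\rho_iZ$ is nonincreasing, it follows that $\rho_i(a\wedge b)\ge e^{-A_-}\rho_i(a)$. Hence $F(b)-F(a\wedge b)\ge e^{-A_-}A_+$. Using $e^{A_-}\le1+2A_-$, we obtain

$$F(a)-F(b)\le A_--e^{-A_-}A_+\le e^{-A_-}\big(A_--A_++2A^2\big)\le e^{-A_-}(\bar\ell-A^2).$$

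*Step 3: The choice of recipient.* If $\bar\ell\le A^2$, then $F(a)\le F(b)$ and $k=0$ works. Otherwise $0<\bar\ell\le\min\{A,\ell\}$, and

$$F(a)-F(b)\le\bar\ell-\bar\ell^{\,2}\le\log(1+\ell).$$

Choose $k$ with $\ell_k=\ell$. By (F3), $F(y^k[z])=F(a)-\log(1+\ell)\le F(b)$. Hence $\Psi(y^k)\le\Psi(y)$.

**Case B: $N>e^{10L}$.** Here $N>4^{10}$ and $\sigma\ge e^{-L}>N^{-1/10}$.

*Step 1: The potential at $y^0$ is controlled.* Let $z^\circ$ be a minimizer at $y$. Then $1\le z^\circ_k\le\log(4N)$, so

$$\frac\sigma{z_k^\circ}-\frac\sigma{z_k^\circ+1}\ge\frac{N^{-1/10}}{2\log^2(4N)}\ge\frac2N\ge2\pi .$$

By Lemma 1(a), $y^0[z^\circ+\mathbf 1]\le y[z^\circ]$. Hence $\Psi(y^0)\le e\Psi(y)\le11\sigma\beta N$.

Now let $z$ be a minimizer at $y^0$. Put $a:=y^0[z]$, and use the weights $\mu_i:=a_i\rho_i(a)$ in (4). Then

$$\sum_je^{z_j}\le11N,\qquad H_j\le\beta z_j^2e^{z_j},\quad\text{with equality if }z_j>1. \tag{10}$$

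*Step 2: The cost of withholding the good.* Substitute $v_j=\sigma/z_j\in(0,\sigma]$. By (F1) and the convexity of $e^{\sigma/v}$, the objective in (6) is jointly convex in $(\log y,v)$. It therefore lies above its tangent plane at $(\log y^0,v)$. The gradient in $\log y$ at that point is $\mu$. By optimality, the derivative in every feasible direction of $v$ is nonnegative. Consequently

$$\Psi(y)\ge\Psi(y^0)+\sum_i\mu_i\log T_i .$$

We have $t_{ik}^{1/\alpha}\le2/\theta$ and $\eta\ge e^{-2L}$. Thus $s\pi t_{ik}^{1/\alpha}\le e^L/N\le e^{-9L}\le\eta/4$, and Lemma 1(b) gives

$$\Psi(y^0)-\Psi(y)\le D .$$

*Step 3: The choice of recipient.* If $\ell\le0$, then $D\le0$ by Lemma 2(a), and $k=0$ works. Otherwise choose $k$ with $\ell_k=\ell$. It remains to show that

$$\Psi(y^0)-\Psi(y^k)\ge D. \tag{11}$$

Keeping $z$ fixed and using (F3) shows that the left side is at least $\log(1+\ell)$.

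Suppose first that $\ell\le1/4$. By (10), at least half of the individuals $j$ have $e^{z_j}\le22$, and hence $H_j\le22(\log22)^2\beta\le\eta/16$. Lemma 2(b) gives $D\le\ell-\ell^2\le\log(1+\ell)$, as required.

Suppose next that $\ell>1/4$, and put $\Lambda:=\log(\ell/\beta)\ge2$. For every $j$,

$$\min\{\ell,H_j\}\le\beta\Lambda^2e^{z_j}. \tag{12}$$

This follows from (10) if $z_j\le\Lambda$, and from $\ell=\beta e^\Lambda$ otherwise. Lemma 2(a) now gives $D\le11\beta\Lambda^2$. If $\Lambda\le30L$, then $D\le9900\beta L^2\le\log(5/4)$, and (11) again holds.

Finally, suppose that $\Lambda>30L$. Here we use the good to restore part of $k$'s safety margin. Since $H_k\ge\ell>\beta e^{30}$, (10) gives $z_k>2$ and $H_k=\beta z_k^2e^{z_k}$. Obtain $z'$ from $z$ by lowering $z_k$ by

$$\tau:=\min\Big\{1,\ \frac{\ell}{2\beta e^{z_k}}\Big\}.$$

This multiplies the coordinates in $J_k$ by $e^\omega$, where

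$$\omega=\frac{\sigma\tau}{z_k(z_k-\tau)}\le\frac{2\tau}{z_k^2}\le\frac\ell{H_k}.$$

By (F3) and the inequality $(1-\xi)e^\xi\le1$,

$$\frac{Z(y^k[z'])}{Z(a)}=1+H_k-(H_k-\ell)e^\omega\ge1 .$$

Hence $F(y^k[z'])\le F(a)$, and

$$\Psi(y^0)-\Psi(y^k)\ge\sigma\beta e^{z_k}(1-e^{-\tau})\ge\frac\sigma2\min\Big\{\beta e^{z_k},\frac\ell2\Big\}\ge\frac{\sigma\ell}{2\Lambda^2}.$$

The last inequality uses (12) with $j=k$. Since $\Lambda>30L>30$,

$$\frac{\sigma\ell}{2\Lambda^2}\ge\frac{\beta e^{29\Lambda/30}}{2\Lambda^2}\ge11\beta\Lambda^2\ge D .$$

This proves (11). ∎

### A.5 Proof of Theorem 1

(a) Use the parameters (5). Condition (2) says that $1+F(e^{3\epsilon}q)\le\sigma\beta N$.

Before any good is assigned, $\delta_i\le q_i$. Since $q_i^{-\eta}\le e^\epsilon$,

$$y_i\le((1+\epsilon)q_i)^{1-\eta}\le e^{2\epsilon}q_i .$$

Hence $y[\mathbf 1]\le e^{3\epsilon}q$ and $\Psi(y)\le(1+e)\sigma\beta N\le4\sigma\beta N$.

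By Lemma 3, all the goods can be assigned in turn without raising $\Psi$. At the end each $\delta_i$ is $0$ or $1$. Since $\Psi$ is finite, (F1) gives $y_i<1$, so $\delta_i=0$. The resulting allocation lies outside every $B_i$.

(b) Root each component of the incidence graph at an owner. Each judge $i$ then has a parent $k(i)\in S_i$, and the other members of $S_i$ are her children. Working up from the leaves, define

$$w_i:=\frac{q_i}{\prod_{j\in S_i\setminus\{k(i)\}}(1-h_j)},\qquad h_k:=\sum_{i:\,k(i)=k}w_i, \tag{13}$$

for as long as the values $h_j$ lower in the tree are less than $1$. Partition $[0,h_k)$ into intervals $I_i$ of lengths $w_i$, one for each child $i$ of $k$. For independent uniform variables $U_k$ on $[0,1)$, let

$$E_i:=\{U_{k(i)}\in I_i,\ \text{and }U_j\ge h_j\text{ for every child }j\text{ of }i\}.$$

Suppose that all $h_k<1$. Then $\Pr(E_i)=q_i$. Events with overlapping concern sets are disjoint, and events with pairwise disjoint concern sets are independent. Inclusion–exclusion gives

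$$Z(q)=\Pr(\text{no }E_i\text{ occurs})\ge\prod_k(1-h_k)>0 .$$

The recursion is monotone in $q$, so the same holds on the segment from $0$ to $q$. This contradicts $q\notin\Omega$.

Hence some owner $k^*$ has $h_{k^*}\ge1$, while $h_j<1$ for all owners below her. Keep the events of the judges below $k^*$, and let the other events be empty. Each $E_i$ has probability at most $q_i$. If none occurs, induction from the leaves gives $U_j\ge h_j$ for every owner $j$ in this subtree, which is impossible for $j=k^*$. So the events cover $[0,1)^N$.

It remains to realize the variables by allocations. Reserve a separate block of $n$ goods for each owner $k$, and list the subsets of this block in any order. The intersection of $x_k$ with the block is one of these subsets. Let $U_k(x)\in[0,1)$ be the probability that, in a uniformly random allocation, this intersection comes strictly earlier in the list.

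Each $U_k$ depends only on $x_k$. The variables are independent, and they converge in law to uniform variables as $n\to\infty$, because their atoms have mass at most $(1-\pi)^n$. For large $n$, the events $E_i$ therefore cover $X$ and have probabilities at most $(1+\epsilon)q_i$. Give individual $i$ utility $0$ on $E_i$ and $1$ elsewhere. This profile does not attain $(1+\epsilon)q$. ∎

### A.6 Proof of Theorem 2

*Lower bound.* Fix $\epsilon\in(0,1/2]$ and let every $q_i$ equal $e^{-3\epsilon}/(e(\Delta^2+1))$. If $N\le\Delta^2$, then $q$ is attained by (1).

Suppose that $N>\Delta^2$. The concern sets have size at most $s=\Delta+1$, and the overlap graph has maximum degree at most $\Delta^2$. By (F4), $e^{3\epsilon}q\in\Omega$ and

$$1+F(e^{3\epsilon}q)\le2N/\Delta^2 .$$

Since $L=O_\epsilon(\log\Delta)$, condition (2) holds once $\Delta$ exceeds a threshold that depends only on $\epsilon$. By Theorem 1(a), $q$ is attained. Letting $\epsilon\to0$ gives $\liminf e\Delta^2\gamma(\Delta)\ge1$.

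*Upper bound.* Take as the network a rooted tree in which every internal vertex has $\Delta-1$ children and all leaves lie at the same even depth. Individuals at even depths act as owners and are indifferent among all allocations. Individuals at odd depths act as judges of their neighbors.

Apply the construction in the proof of Theorem 1(b), with every judge's probability equal to some $p>p_\Delta$. Indexing the levels of owners from the bottom, (13) becomes

$$h_0=0,\qquad h_{t+1}=\frac{(\Delta-1)p}{(1-h_t)^{\Delta-1}} .$$

The maximum of $h(1-h)^{\Delta-1}$ on $[0,1]$ is $(\Delta-1)p_\Delta$. Hence $h_{t+1}\ge(p/p_\Delta)h_t$ while $h_t<1$. Since $h_1>0$, the recursion reaches $1$ in a sufficiently deep tree.

The construction then gives profiles with $g\le(1+\epsilon)p$ for every $\epsilon>0$. Therefore $\gamma(\Delta)\le p_\Delta=(1+o(1))/(e\Delta^2)$. ∎

### A.7 Proof of Theorem 3

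(a) Use the notation of Section 3.3, but with

$$\eta:=\frac1{\log(8s)},\qquad q_i=q:=\frac{10^{-7}\eta}s,\qquad \theta:=q,\qquad \beta:=\frac\eta{100}.$$

By (1) we may assume that $Nq\ge1$, and then $s\pi\le sq\le\eta/4$. By benevolence, giving away the next good cannot make $B_i$ more likely than withholding it does. Thus all $t_{ik}\le1$, and Lemma 1(b) applies.

Let $f(\xi):=\xi/(1-\xi)$ for $\xi<1$, and $f(\xi):=\infty$ otherwise. We use the potential $\Phi(y):=\sum_if(y_i)$. Initially,

$$y_i\le(2q)^{1-\eta}\le\sqrt{2\cdot10^{-7}}\;e^2\,\frac\eta s\le\frac\beta{2s},$$

since $(s/\eta)^\eta\le e^2$. So $\Phi(y)\le\beta N/s$. As in A.5, it suffices to show that whenever this bound holds, some $k$ has $\Phi(y^k)\le\Phi(y)$.

By Lemma 1(a),

$$1-y_i^0\ge(1-y_i)\big(1-2s\pi f(y_i)\big)\ge(1-y_i)(1-2\beta).$$

Hence $f_i:=f(y_i^0)\le2f(y_i)$. Use the weights $\mu_i:=y_i^0f'(y_i^0)=f_i+f_i^2$, and put $O_k:=\sum_{i\in J_k}f_i$. Then

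$$\sum_kO_k\le2\beta N,\qquad H_k\le O_k+O_k^2 .$$

Since $\Phi$ is convex in $\log y$, Lemma 1(b) gives $\Phi(y^0)-\Phi(y)\le D$.

If $\ell\le0$, take $k=0$. Otherwise choose $k$ with $\ell_k=\ell$. For $i\in J_k$, the number $\xi_i:=f_i(1-t_{ik})\ge0$ satisfies $\xi_i+\xi_i^2\le\mu_i(1-t_{ik})\le\ell$. Therefore

$$\Phi(y^0)-\Phi(y^k)=\sum_{i\in J_k}\frac{\mu_i(1-t_{ik})}{1+\xi_i}\ge\frac{\ell}{1+\min\{\ell,\sqrt\ell\}} .$$

We check that the right side is at least $D$.

Suppose that $\ell\le1/4$. At least half of the individuals $j$ have $O_j\le4\beta$, and hence $H_j\le5\beta\le\eta/16$. Lemma 2(b) gives $D\le\ell-\ell^2\le\ell/(1+\ell)$.

Suppose that $\ell>1/4$. For every $j$ we have $\min\{\ell,H_j\}\le(1+\sqrt\ell)O_j$. Lemma 2(a) gives

$$D\le2\beta(1+\sqrt\ell)\le6\beta\sqrt\ell\le\frac{\sqrt\ell}3\le\frac\ell{1+\sqrt\ell}.$$

This proves (a).

(b) We use a random set system with no small transversal, as in Alon (1990). Put

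$$n:=\lfloor\Delta/3\rfloor,\qquad N:=n^2,\qquad M:=\Big\lfloor n\log\frac{n}{10\log^2n}\Big\rfloor,\qquad \lambda:=\frac Mn .$$

For large $n$ we have $\lambda\le\log n$ and $10\log^2n/n\le e^{-\lambda}\le20\log^2n/n$.

Let $S_i$ consist of $i$ and a uniformly random set of $n$ other individuals, independently over $i$. By the Chernoff bound, with probability at least $1-Ne^{-n/3}$ nobody is chosen more than $2n$ times. The network that joins each individual to those she chose then has maximum degree at most $3n\le\Delta$.

Fix a set $K$ of $M$ individuals. For $i\notin K$ and large $n$,

$$\Pr(S_i\cap K=\emptyset)\ge\Big(1-\frac M{N-n}\Big)^n\ge\frac{e^{-\lambda}}2 .$$

There are at least $N/2$ such $i$. So $K$ meets every $S_i$ with probability at most $\exp(-2.5\,n\log^2n)$. There are at most $N^M\le\exp(2n\log^2n)$ choices of $K$. We can therefore fix the $S_i$ so that the degree bound holds and no set of $M$ individuals meets all of them.

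Take $M$ goods and let $u_i(x):=\sum_{k\in S_i}\#x_k$. This profile is both welfaristic and paternalistic, with every bundle valued by its size. In each allocation, some $i$ has $u_i(x)=0$. For this individual,

$$Q_i(x)=\Big(1-\frac{n+1}{N+1}\Big)^M\le e^{-\lambda}\le\frac{20\log^2n}n .$$

This proves (b). ∎

### A.8 Proof of Lemma 4

Let $x$ be uniform on $X$. The goods are independent. For each good, the $N$ shares and the unassigned remainder have the Dirichlet$(1,\dots,1)$ distribution. We use two known facts.

First, let $V_1,V_2,\dots$ be independent Beta$(1,N+1)$ variables, and cut a good into pieces of sizes $W_t=V_t\prod_{l<t}(1-V_l)$. The sizes sum to $1$ almost surely. If the pieces are assigned independently and uniformly to $\{0,\dots,N\}$, the totals are Dirichlet$(1,\dots,1)$ (Sethuraman, 1994). Generate each good independently in this way, and let $W$ be the array of all sizes.

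Second, if nonnegative functions $\phi_l$ on a Euclidean unit sphere depend on the projections onto mutually orthogonal subspaces, then under the uniform distribution

$$\mathbb E\prod_l\phi_l\le\prod_l(\mathbb E\phi_l^2)^{1/2}. \tag{14}$$

This is due to Barthe, Cordero-Erausquin and Maurey (2006); see also Barthe et al. (2011, Section 3.1). The squared moduli of the coordinates of a uniform unit vector in $\mathbb C^{N+1}$ are Dirichlet$(1,\dots,1)$. So, with one good, (14) holds for functions of the bundles of disjoint sets of individuals. Integrating out one good at a time extends this to any $M$.

Let $\bar u_i$ be the least number with $\Pr(u_i\le\bar u_i)\ge q$. The event $E_i:=\{u_i<\bar u_i\}$ has probability at most $q$.

Fix $i$ and put $n:=\lfloor N/s\rfloor$. By permuting individuals, form $n$ copies $E_i^1,\dots,E_i^n$ of $E_i$ that depend on disjoint sets of individuals. By symmetry they all have the same conditional probability $\delta(W):=\Pr(E_i\mid W)$. Jensen's inequality and (14) give

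$$\mathbb E\,(1+\epsilon)^{n\delta(W)/2}\le\mathbb E\prod_{l=1}^n(1+\epsilon)^{\mathbf 1_{E_i^l}/2}\le(1+\epsilon q)^{n/2}.$$

By Markov's inequality and $(1+\epsilon)\log(1+\epsilon)-\epsilon\ge\epsilon^2/3$,

$$\Pr\big(\delta(W)\ge(1+\epsilon)q\big)\le e^{-\epsilon^2qn/6}<1/N .$$

We may therefore fix $W$, with sizes summing to $1$ for each good, such that $\Pr(E_i\mid W)<(1+\epsilon)q$ for every $i$.

Fix $\zeta>0$. Let $x^{(t)}$ be the allocation formed by the first $t$ pieces of each good, with the rest discarded. By uniform continuity, for large $t$ we have $|u_i(x^{(t)})-u_i(x)|<\zeta$ for every $i$ and every assignment of the pieces. Hence, given $W$, the event

$$E'_i:=\{u_i(x^{(t)})\le\bar u_i-\zeta\}\subseteq E_i$$

has probability less than $(1+\epsilon)q$.

Regard the $tM$ pieces as indivisible goods, and give individual $i$ utility $0$ on $E_i'$ and $1$ elsewhere. This profile respects the concern structure, and it is benevolent if the original profile is. By hypothesis, some assignment avoids every $E'_i$. It gives a point of $X$ with $u_i>\bar u_i-\zeta$ for all $i$.

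Letting $\zeta\to0$ shows that the compact set $\{x\in X:u_i(x)\ge\bar u_i\text{ for all }i\}$ is nonempty. A maximizer of $\sum_iu_i$ on this set is Pareto efficient and has $Q_i\ge q$ for all $i$. ∎

### A.9 Proof of Theorem 4

(a) Take $s=\Delta+1$ and $q=(1-\epsilon)/(e\Delta^2)$. For large $\Delta$, Theorem 2 gives $(1+\epsilon)q<\gamma(\Delta)$. Since $N\ge\Delta^4$, the quantity $\epsilon^2q\lfloor N/s\rfloor$ is at least $c_\epsilon N^{1/4}$ for some $c_\epsilon>0$. This exceeds $6\log N$ when $\Delta$ is large, so Lemma 4 gives the first bound.

For benevolent profiles, apply Lemma 4 in the same way, with $\epsilon=1$ and with $q$ equal to half the bound in Theorem 3(a).

(b) Use the tree and the events from A.6, adding isolated indifferent individuals to reach $N$. Take $M=N$ and

$$U_k(x):=1-(1-x_{kk})^N .$$

These variables are independent and exactly uniform, and $U_k$ depends only on $k$'s bundle.

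The event of each retained judge is defined by a box in the variables of her neighbors. Replace each box by its closure. The events still have probability at most $p$. They cover $[0,1)^N$ and are closed and finite in number, so they cover $[0,1]^N$.

Let the utility of each such judge be the distance from her neighbors' variables to her box, and let everyone else be indifferent. These utilities are continuous. At every allocation some judge has utility $0$, and her quantile is at most $p$. Hence $g(P)\le p$. ∎
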